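# HOW MUCH MUST A RECURSIVE CONTRACT REMEMBER?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much of the past a planner must remember in order to honor *forward-looking* constraints. Payoffs are bounded and additive over time, with arbitrary weights on future dates. Shocks and payoff-relevant outcomes take finitely many values, and public lotteries are allowed. The contract must be $\varepsilon$-optimal and meet every constraint within $\varepsilon$ at every history. No concavity, differentiability or interiority is assumed. Let $K(\delta)$ be the number of bits needed to record, just once, the values of all outstanding promises within $\delta$. With $l$ constraints that look $H$ periods ahead, we construct a time-invariant contract whose co-state has $O\big(\varepsilon^{-2}\log^3 H\,\log(lH)\,(1+K(\delta))\big)$ bits, where $\delta$ is of order $\varepsilon/\log H$. If constraints can be two-sided, some environment requires $K(\varepsilon)$ bits. For agents with arbitrary declining discount functions, memory is therefore polylogarithmic in $l$, $H$ and the number of outcomes. For finite problems of this kind and fixed $\varepsilon$, an approximate solution can be computed in quasi-polynomial time. The Exponential Time Hypothesis rules out polynomial time for small $\varepsilon$.

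JEL classification: C61, C63, D86, E61

Key words: Recursive contracts, Lagrange multipliers, co-state variables, limited commitment, non-exponential discounting, curse of dimensionality.

## 1 Introduction

A recursive formulation is useful when its state is small. Marcet and Marimon (2019) showed that a planner facing *forward-looking constraints* can carry the past in a co-state built from Lagrange multipliers. One of their main arguments for this co-state is its size. In their example with a ten-year bond it leads to 81 state variables, against more than a trillion under the promised-utility formulation they consider.

This comparison leaves a basic question unanswered: how many are really needed? The exact co-state has one coordinate per constraint when discounting is geometric, and up to one per constraint and lag when it is not. With many agents or long horizons, neither method can be implemented. One would like to know whether the fault lies with the methods or with the problem.

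We answer this question for approximate solutions, up to logarithmic factors in size and accuracy. Constraints bound the expectations of additively separable claims on finitely many outcomes, each normalized to a lifetime value of at most one. Shocks are finite, technology is arbitrary, and the planner may use public lotteries. We require $\varepsilon$-optimality, and we require each constraint to hold within $\varepsilon$ after every history.

Our main result, Theorem 2, compares two tasks. The first is *static*: record, once, enough information to deliver the value of every outstanding promise within $\delta$. Call the number of bits this takes $K(\delta)$. The second is *dynamic*: run a nearly optimal contract forever while new promises arrive every period. Let $\mathrm{Mem}(\varepsilon)$ be the number of bits this takes in the worst environment. For $l$ constraints with horizon $H$ we prove

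$$K(\varepsilon)\ \le\ \mathrm{Mem}(\varepsilon)\ \le\ C\,\varepsilon^{-2}\log^3 H\,\log(lH)\,\Big(1+K\big(\tfrac{\varepsilon}{C\log H}\big)\Big).$$

Here $C$ is an absolute constant, and the first inequality assumes that constraints can be two-sided. Keeping promises forever is thus hardly more demanding than writing them down once.

Rounding promised utilities each period does not give this result. The errors add up over $H$ periods, which calls for accuracy $\varepsilon/H$. We round the multipliers instead. Our co-state is a short list of past promises, and the planner acts as if they were the only ones ever made. The list can be maintained so that each multiplier is rounded only about $\log H$ times. A minimax argument then produces a contract that respects *all* promises, including the forgotten ones.

The theorem separates constraints that look alike. Claims with arbitrary declining discount functions need memory polylogarithmic in $l$, $H$ and the number $n$ of outcomes. Two-sided constraints on a single zero-coupon claim can need memory proportional to its maturity. With a common geometric discount factor we find the exact worst-case order. A sample of $O(\varepsilon^{-2}\log n)$ agents can replace the vector of Pareto weights, however many agents there are (Theorem 3). Finally, for finite problems the bounds on memory translate into bounds on computing time (Theorem 4).

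Section 2 sets out the problem and the idea. Section 3 gives a sufficient condition for a finite set to serve as a co-state space, and Section 4 constructs such sets. Section 5 discusses earlier work and Section 6 concludes. The proofs for Section 4 are in the Appendix.

## 2 Formulating contracts with a finite co-state

Let $s_t\in S$ be a Markov shock with transition matrix $P$, $x_t\in X$ an endogenous state and $a_t\in A$ an action. Write $z_t=(x_t,a_t,s_t)$. Future payoffs depend on an *outcome* $o_t=o(z_t)\in O$. A *claim* is a sequence $\phi=(\phi_1,\phi_2,\dots)$ of real functions on $O$ with

$$\|\phi\|\equiv\sum_k\max_o|\phi_k(o)|<\infty .$$

Given a family of claims $F=(f^0,\dots,f^l)$, the planner solves

$$\mathbf{PP}:\qquad V(x_0,s_0)=\sup\ \mathrm E\sum_{k\ge1}f^0_k(o_{k-1})\tag{1}$$

$$\text{s.t.}\quad a_t\in A(x_t,s_t),\qquad x_{t+1}=\ell(x_t,a_t,s_{t+1}),\tag{2}$$

$$g^j(z_t)+\mathrm E_t\sum_{k\ge1}f^j_k(o_{t+k})\ge0,\qquad j=0,\dots,l,\quad t\ge0.\tag{3}$$

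After rescaling, the constraints of Marcet and Marimon are the case in which $f^j_k$ is $\beta^k$ times a period payoff, for $k\le N_j+1$. We call all the data other than $F$ the *environment*.

A *plan* may draw, at each date and before acting, a public signal from a finite lottery. The expectation $\mathrm E_t$ conditions on everything up to and including $a_t$. A plan satisfying (2) is *feasible* if (3) holds at every history of positive probability. It is *$\varepsilon$-feasible* if the left side of (3) is at least $-\varepsilon$ at every such history. An *$\varepsilon$-solution* is an $\varepsilon$-feasible plan whose objective is at least $V(x_0,s_0)-\varepsilon$.

A *contract with $\log_2|M|$ bits* is a plan driven by a public co-state $\mu_t$ in a finite set $M$. The action is drawn from a time-invariant lottery that depends on $(x_t,\mu_t,s_t)$. The next co-state is drawn from one that depends on $(z_t,\mu_t)$, and is revealed at $t+1$. The natural state $(x_t,s_t)$ is not counted. For fixed $F$, let $\mathrm{Mem}(\varepsilon)$ be the supremum, over environments that have a feasible plan, of the least number of bits of an $\varepsilon$-solution.

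### 2.1 An intuitive argument

Let $\sigma$ be the shift, $(\sigma\phi)_k=\phi_{k+1}$. For multipliers $\gamma\in R^{l+1}_+$ write $\gamma f=\sum_j\gamma^jf^j$ and $|\gamma|=\sum_j\gamma^j$. Collecting terms in the Lagrangian of $\mathbf{PP}$ suggests that the planner maximizes at each date a claim $\phi$, which starts at $f^0$ and evolves as

$$\phi'=\sigma\phi+\gamma f.\tag{4}$$

This is the law of motion of Marcet and Marimon, written for general claims.

The claim $\phi$ is a positive combination of shifted $f^j$'s, so it can be approximated by sampling a few of them. The sampling error is proportional to the mass of multipliers involved. A tolerance $\varepsilon$ in (3) raises the Lagrangian by $\varepsilon$ per unit of that same mass. The tolerance therefore pays for the error, provided that no multiplier is resampled too often. Merging old multipliers as a binary counter merges its digits makes "often" mean $\log H$ times.

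One difficulty remains. A plan that maximizes a Lagrangian need not satisfy the constraints, even with exact multipliers (Messner and Pavoni (2004)). Theorem 1 resolves it by means of a lottery over the next co-state.

### 2.2 The size of a promise

A *forecast* is a sequence $p=(p_1,p_2,\dots)$ of distributions on $O$. Forecasts form a compact convex set $\mathcal P$ in the product topology. The value of a claim, $\langle\phi,p\rangle=\sum_k\sum_o\phi_k(o)p_k(o)$, is continuous in $p$. We identify a path of outcomes with its degenerate forecast. We write $(o,q)$ for the forecast "$o$ now and $q$ afterwards", so that

$$\langle\phi,(o,q)\rangle=\phi_1(o)+\langle\sigma\phi,q\rangle .$$

Suppose that $f^j_k=0$ for $k>H$. What remains of a promise after $m$ periods belongs to the set

$$\mathcal A=\{\sigma^mf^j:\ 0\le j\le l,\ 0\le m\le H\}.$$

This set contains the zero claim, is closed under $\sigma$, and has at most $(l+1)H+1$ elements. The *promise vector* of a forecast is

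$$w(p)=\big(\langle\alpha,p\rangle\big)_{\alpha\in\mathcal A},\qquad \Omega=w(\mathcal P).\tag{5}$$

We define $K(\delta)$ as $\log_2$ of the least number of points of $\Omega$ whose convex hull comes within $\delta$ of every point of $\Omega$, in the maximum norm. Thus $K(\delta)$ is the length of a single random message from which any promise vector can be delivered in expectation, within $\delta$. It does not depend on the environment.

#### 2.2.1 Example 1: A union with many members

A union takes a common decision each period, and $o_t$ consists of the decision and the shock. Member $j$ has period utility $h^j(o)$, discounts it with weights $d^j_k$, and leaves if her prospects fall below an outside option. Then $f^j_k=d^j_kh^j$. The weights may be hyperbolic, stop at a finite date, and differ across members. The exact co-state (4) can have $(l+1)H$ coordinates. Yet a declining discount function barely distinguishes nearby distant dates, and $K(\delta)$ turns out to be $O(\delta^{-1}\log H\log n)$ for any $l$.

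#### 2.2.2 Example 2: A long bond and an annuity

Let $O=\{-1,1\}$ represent low and high marginal utility. A zero-coupon bond is the claim with $f_H(o)=o$ and $f_k=0$ otherwise. An annuity has $f_k(o)=o/H$ for all $k\le H$. A pricing equation fixes the expected value of the claim, so we take $F=(f,-f)$. Both problems have $H$ lagged multipliers in their exact co-state. For the bond, however, $\Omega$ is an $H$-dimensional cube, while the annuity is a case of Example 1.

## 3 The relationship between PP and finite co-state systems

### 3.1 Assumptions about PP

Throughout, $l\ge1$ and $0<\varepsilon\le1$. We use the following assumptions.

**A1.** $S$ is finite, $O$ has $n<\infty$ elements, $n\ge2$, and $\|f^j\|\le1$ for all $j$.

**A2.** There is a feasible plan from $(x_0,s_0)$.

**A3.** *(Horizon)* $f^j_k=0$ for all $j$ and all $k>H$, where $H\ge2$.

**A4.** *(Declining discounting)* Each $f^j$ is a convex combination of claims of the form $(d_kh)_{k\ge1}$, where $|h|\le1$, $d_1\ge d_2\ge\dots\ge0$ and $\sum_kd_k\le1$.

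**A5.** *(Geometric discounting)* $f^j_k=(1-\beta)\beta^{k-1}h^j$, with $|h^j|\le1$ and a common $\beta\in(0,1)$.

**A6.** *(Two-sided constraints)* For every $j$, the claim $-f^j$ also belongs to $F$.

**A1** and **A2** are the basic assumptions. The others are invoked only where stated. The sets $X$ and $A$ and the maps $A(\cdot)$, $\ell$, $o$ and $g^j$ are arbitrary. No measurability is needed, since a plan has finitely many histories of each length. **A3** limits how far a constraint looks ahead, but constraints are imposed at all dates. Continuous outcomes and infinite tails are treated in Proposition 1.

### 3.2 The sufficiency of approximate closure

Call $(x,s)$ *viable* if a feasible plan starts there. For a claim $\phi$, the *continuation value* $V_\phi(x,s)$ is the supremum of $\langle\phi,p\rangle$ over the forecasts $p$ of $(o_0,o_1,\dots)$ generated by such plans. Conditioning on the first signal shows that plans with no lottery at date 0 attain the same supremum. The *successors* of $z=(x,a,s)$ are the pairs $(x',s')$ with $x'=\ell(x,a,s')$ and $P(s,s')>0$.

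A *co-state system* consists of a finite set $M$ and, for each $\mu\in M$, a claim $\phi_\mu$ and a continuous concave *reserve* $R_\mu:\mathcal P\to[0,\varepsilon]$. We require $\phi_{\mu_0}=f^0$ for some $\mu_0\in M$. The reserve covers future rounding errors. The next condition says that, up to the scale factor $\rho$, the system is approximately closed under (4).

**AC.** There is $\eta>0$ with the following property. For each $\mu\in M$ and $\gamma\in R^{l+1}_+$ there is a finitely supported random pair $(\rho,\nu)\in R_+\times M$ such that

$$\mathrm E\Big[\rho\big(\langle\phi_\nu,q_\nu-q^*\rangle+R_\nu(q_\nu)\big)\Big]+\eta\ \le\ \langle\sigma\phi_\mu+\gamma f,\ \bar q-q^*\rangle+R_\mu(o,\bar q)+\varepsilon|\gamma|\tag{6}$$

for all $o\in O$ and all forecasts $q^*$ and $(q_\nu)_{\nu\in M}$, where $\bar q=\mathrm E\,q_\nu$.

**AC** involves only the claims, so one system serves every environment.

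**Theorem 1 (AC $\Rightarrow$ PP).** Assume **A1**–**A2** and let a co-state system satisfy **AC**. For each viable $(x,s)$ and each $\mu$, take any feasible plan that uses no lottery at date 0 and comes within $\eta$ of $V_{\phi_\mu}(x,s)$. Let $\psi(x,\mu,s)$ be its first action. Then there are lotteries $\pi(\cdot\mid x,\mu,s)$ on $M$ such that the contract

$$a_t=\psi(x_t,\mu_t,s_t),\qquad \mu_{t+1}\sim\pi(\cdot\mid x_t,\mu_t,s_t),$$

started at $\mu_0$, is an $\varepsilon$-solution.

Note that ties in the continuation problem may be broken arbitrarily. The proof maintains, for a forecast $p$ attached to $(x,\mu,s)$, the inequality

$$\langle\phi_\mu,p\rangle+R_\mu(p)\ \ge\ V_{\phi_\mu}(x,s).\tag{7}$$

**Lemma 1 (One step).** Assume **A1** and **AC**. Fix $\mu$ and a feasible plan from $(x,s)$ with no lottery at date 0. Let $z=(x,a,s)$ be its first period, $o=o(z)$, and $q^*$ its forecast from date 1 on. Suppose that forecasts $p(x',\nu,s')$ satisfy (7) for every $\nu$ and every successor $(x',s')$ of $z$. For a distribution $\lambda$ on $M$ put

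$$q_\nu=\sum_{s'}P(s,s')\,p(x',\nu,s'),\qquad q(\lambda)=\sum_\nu\lambda_\nu q_\nu .$$

Then some $\lambda$ satisfies

$$g^j(z)+\langle f^j,q(\lambda)\rangle\ge-\varepsilon\quad\text{for all }j,\tag{8}$$

$$\langle\phi_\mu,(o,q(\lambda))\rangle+R_\mu(o,q(\lambda))\ \ge\ \langle\phi_\mu,(o,q^*)\rangle+\eta.\tag{9}$$

**Proof:** The continuation of the given plan is feasible from each successor. By (7) and the concavity of $R_\nu$,

$$\langle\phi_\nu,q_\nu\rangle+R_\nu(q_\nu)\ \ge\ \sum_{s'}P(s,s')V_{\phi_\nu}(x',s')\ \ge\ \langle\phi_\nu,q^*\rangle .$$

The left side of (6) is therefore at least $\eta$. Define

$$\Lambda(\lambda,\gamma)=\langle\sigma\phi_\mu+\gamma f,\ q(\lambda)-q^*\rangle+R_\mu(o,q(\lambda))+\varepsilon|\gamma| .$$

Taking for $\lambda$ the distribution of $\nu$ in **AC** gives $\max_\lambda\Lambda(\lambda,\gamma)\ge\eta$ for every $\gamma\ge0$.

The function $\Lambda$ is continuous, concave in $\lambda$ on a compact simplex, and affine in $\gamma$. Under these conditions Sion's (1958) theorem gives $\max_\lambda\inf_\gamma\Lambda=\inf_\gamma\max_\lambda\Lambda$. Hence a single $\lambda$ has $\Lambda(\lambda,\gamma)\ge\eta$ for all $\gamma\ge0$.

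Setting $\gamma=0$ gives (9). Letting $\gamma^j\to\infty$ gives $\langle f^j,q(\lambda)-q^*\rangle\ge-\varepsilon$. Since $g^j(z)+\langle f^j,q^*\rangle\ge0$, (8) follows ■

**Proof of Theorem 1:** For each $i=(x,\mu,s)$ with $(x,s)$ viable, let $C_i$ be the set of forecasts satisfying (7). This set is compact and convex, and it contains any maximizer of $\langle\phi_\mu,\cdot\rangle$ on $\mathcal P$. Give $\prod_iC_i$ the product topology.

For $\mathbf p\in\prod_iC_i$, define $q(\lambda)$ as in Lemma 1 with $a=\psi(i)$. Let $\Gamma_i(\mathbf p)$ be the set of forecasts $(o,q(\lambda))$ that satisfy (8) and belong to $C_i$. It is convex, and it is non-empty by Lemma 1 and the choice of $\psi$. The graph of $\Gamma_i$ is closed, because $\lambda$ ranges over a compact simplex and all the functions involved are continuous.

A correspondence from a non-empty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if it has a closed graph and non-empty convex values (Glicksberg (1952)). Take a fixed point $\mathbf p$ of $\prod_i\Gamma_i$, and let $\pi(\cdot\mid i)$ be a corresponding $\lambda$.

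The resulting contract visits only viable states. By induction on $k$, the $k$-th entry of $\mathbf p(i)$ is the distribution of the $k$-th outcome when the contract starts at $i$. Thus (8) says that the contract is $\varepsilon$-feasible. Inequality (7) at $(x_0,\mu_0,s_0)$, together with $R_{\mu_0}\le\varepsilon$, says that its objective is at least $V(x_0,s_0)-\varepsilon$ ■

## 4 Existence of small co-state systems

We can now state the main result.

**Theorem 2 (The memory of a contract).** Assume **A1** and **A3**. Let $L=\lceil\log_2H\rceil$ and $\delta=\varepsilon/(12(L+1))$.

*i)* There is a co-state system satisfying **AC**, with constant reserves, such that

$$\mathrm{Mem}(\varepsilon)\le\log_2|M|\le B\equiv C\,\varepsilon^{-2}L^3\log(2lH)\,\big(1+K(\delta)\big),\tag{10}$$

where $C$ is an absolute constant.

*ii)* If **A6** also holds, there is an environment satisfying **A2** in which every $\varepsilon$-feasible contract has at least $K(\varepsilon)$ bits.

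**Proof:** See Appendix A.

Part (*ii*) applies to any contract, whether it remembers multipliers, promised utilities or anything else. Adding the claims $-f^j$ to a family does not change $K$. So once two-sided constraints are admitted, no recursive method can improve on sampled multipliers in the worst case, except by logarithmic factors in size and accuracy.

**Corollary to Theorem 2.** Assume **A1** and **A3**.

*i)* Under **A4**, $K(\delta)\le(1+4\delta^{-1}\ln H)\log_2n$ for every $\delta\in(0,1]$. Hence
$$\mathrm{Mem}(\varepsilon)=O\big(\varepsilon^{-3}\log^5H\,\log(lH)\,\log n\big).$$

*ii)* For the zero-coupon bond of Example 2, $\mathrm{Mem}(\varepsilon)\ge(1-\varepsilon)^2H/2$.

**Proof:** See Appendix A.

Linear growth of the state in the maturity of a bond is therefore unavoidable for a method meant to work in all environments. For an annuity of the same maturity it is avoidable.

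With geometric discounting, every promise vector is a mixture of those of the $n$ constant paths, so the static task takes at most $\log_2n$ bits. The next theorem determines the cost of the dynamic task in this case. It shows that a factor $\varepsilon^{-2}\log l$ between the two can really occur.

**Theorem 3 (Sampled Pareto weights).** Assume **A1** and **A5**.

*i)* Let $N=\lceil36\,\varepsilon^{-2}\ln n\rceil$. The probability vectors on $\{0,\dots,l\}$ whose entries are multiples of $1/N$, with $\phi_\mu=\sum_j\mu^jf^j$, form a co-state system satisfying **AC** for suitable reserves. Hence $\mathrm{Mem}(\varepsilon)\le N\log_2(l+1)$ for every $\beta$.

*ii)* There is an absolute constant $c>0$ with the following property. For each $\varepsilon\le1/7$ there are feasible problems, with $l$ and $n$ arbitrarily large, in which every $\varepsilon$-feasible contract has at least $c\,\varepsilon^{-2}\log n\log l$ bits.

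**Proof:** See Appendix B.

In part (*i*) the co-state is a committee with $N$ seats. The planner takes the action that is best for the committee among feasible plans, and the committee is renewed by lottery. Nevertheless, no agent's constraint is ever violated by more than $\varepsilon$.

The finiteness of $O$ and the finite horizon can be relaxed. Under the usual convexity conditions and uniform interiority, the violation of the constraints can be removed as well.

**Proposition 1 (Continuous outcomes and exact feasibility).** Let $F$ satisfy **A1**. Consider a feasible problem in which each $f^j_k(o(z))$ is replaced by a function $\hat f^j_k(z)$ with
$$\sum_k\sup_z|\hat f^j_k(z)|\le1,\qquad \sum_k\sup_z|\hat f^j_k(z)-f^j_k(o(z))|\le\zeta .$$
Put $\tau=\varepsilon+2\zeta$.

*i)* This problem has a $\tau$-solution with at most $\mathrm{Mem}(\varepsilon)$ bits.

*ii)* Suppose also that $X$, $A$ and the graphs of $A(\cdot,s)$ are convex, that $\ell$ is affine in $(x,a)$, and that $g^j$ and $\hat f^j_k$ are concave in $(x,a)$. Suppose that some plan meets all constraints at all histories with slack $\iota\ge\tau$. Then there is an exactly feasible contract with at most $\mathrm{Mem}(\varepsilon)$ bits whose objective is within $\tau(1+2/\iota)$ of the optimum.

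**Proof:** See Appendix A.

Theorem 1 uses continuation values and a fixed point, so it is not an algorithm. Our last result supplies one, which solves only linear programs.

**Theorem 4 (Computation).** Assume **A1** and **A3**. Let $X$ and $A$ be finite, let $1/\varepsilon$ be an integer, and let the data be tables of rational numbers of total length $D$.

*i)* Given an integer $\bar K\ge K(\delta)$, with $\delta$ as in Theorem 2, let $\bar B$ be the bound (10) with $\bar K$ in place of $K(\delta)$. An algorithm running in time $D^{O(1)}2^{O(\bar B)}$ either reports correctly that **A2** fails or returns a $3\varepsilon$-feasible contract. If **A2** holds, the objective of this contract is at least $V(x_0,s_0)-\varepsilon$. Under **A4** and for fixed $\varepsilon$, the time is $\exp((\log D)^{O(1)})$.

*ii)* Assume the Exponential Time Hypothesis: 3SAT instances of size $m$ cannot be decided in time $2^{o(m)}$. Then there is $\varepsilon_0>0$ such that, even under **A4**, no algorithm distinguishes feasible problems from those with no $\varepsilon_0$-feasible plan in time $\exp((\log D)^{2-c})$, for any $c>0$.

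**Proof:** See Appendix C.

## 5 Related work

The law of motion (4) and the use of a continuation problem with a reweighted objective are due to Marcet and Marimon (2019). Pavoni, Sleet and Messner (2018) develop the dual recursion. Cole and Kubler (2012) and Marimon and Werner (2021) show how to recover policies when the value function has kinks. Bloise and Siconolfi (2022) and Shen, Kübler and Zhou (2026) treat non-convex problems with public lotteries, and our timing corresponds to the ex-post lotteries of the latter. These papers obtain exact solutions and keep a state of full dimension. We give up exactness and determine how far the state can then be reduced. Faraglia, Marcet, Oikonomou and Scott (2019) pursue such a reduction numerically in a model with long bonds.

The fixed point in Theorem 1 is a finite self-generating family of promises, in the spirit of Abreu, Pearce and Stacchetti (1990). The algorithm of Theorem 4 resembles the inner approximation of Judd, Yeltekin and Conklin (2003), which maximizes along a fixed set of directions. What we add is a set of directions that is small in high dimension and for which errors do not accumulate from period to period.

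Zhang, Cheng and Conitzer (2022) solve planning problems with one participating agent in polynomial time, exactly when the horizon is finite. Gan and Majumdar (2025) approximate optimal correlated equilibria of stochastic games, also with a tolerance in the constraints. Their running time is exponential in the number of agents, and polynomial in it for turn-based games with a constant discount factor. Their model has private recommendations and endogenous punishments, which ours does not. We know of no earlier bound on memory that is polylogarithmic in both the number of constraints and the horizon, or of an earlier characterization like Theorem 2.

Several tools are borrowed. Lemma 2 is Maurey's sampling argument (Pisier (1981)), used for games by Althöfer (1994) and Lipton, Markakis and Mehta (2003). The binary counter is the merge-and-reduce scheme of Bentley and Saxe (1980), as used for coresets by Har-Peled and Mazumdar (2004). Geometrically growing blocks are standard for time-decaying data (Cohen and Strauss (2003)). The committee of Theorem 3 is a form of reservoir sampling, whose robustness to adaptive inputs is studied by Ben-Eliezer and Yogev (2020). We bound its bias by mutual information, as do Russo and Zou (2016). Theorem 4(*ii*) rests on Aaronson, Impagliazzo and Moshkovitz (2014), together with a decoupling argument like that of Brandão and Harrow (2013).

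## 6 Concluding remarks

For bounded, additively separable constraints that may be two-sided, the worst-case memory of an approximately optimal contract is governed by a static quantity. Up to logarithmic factors in size and accuracy, it is the number of bits needed to record the outstanding promises once. A sparse record of past multipliers attains this bound without convexity or interiority.

The results have limits. The tolerance is measured against the lifetime value of a claim. This suits decisions to quit or default, but not repeated hidden deviations whose small gains add up. When each agent has her own consumption, $\log n$ grows in proportion to $l$, and the bounds are no longer logarithmic in the number of agents. The lower bounds concern the worst environment, and a particular model may need less memory. Finally, we do not know whether the loss of a factor $\log H$ in accuracy in Theorem 2(*i*) is necessary.

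## APPENDIX

We use three standard inequalities.

- *Hoeffding:* an average of $N$ independent variables in $[-1,1]$ exceeds its mean by $\delta$ or more with probability at most $e^{-N\delta^2/2}$.
- *Donsker–Varadhan:* $\mathrm E_Qu\le\mathrm{KL}(Q\|Q')+\ln\mathrm E_{Q'}e^u$.
- *Pinsker:* the total variation distance between $Q$ and $Q'$ is at most $\sqrt{\mathrm{KL}(Q\|Q')/2}$.

Entropy, $\mathrm{Ent}$, and mutual information, $I$, use natural logarithms.

### Appendix A. Proofs of Theorem 2, its Corollary and Proposition 1

Let $N=\lceil2(K(\delta)+1)/\delta^2\rceil$. A *sample* is an average of $N$ elements of $\mathcal A$, with repetitions allowed. The shift of a sample is a sample, and samples have norm at most one.

**Lemma 2.** For each $\phi$ in the convex hull of $\mathcal A$ there is a sample $u$ with $|\langle u-\phi,p\rangle|\le3\delta$ for all $p\in\mathcal P$.

**Proof:** Write $K=K(\delta)$, and let $p^1,p^2,\dots$ be $2^K$ forecasts whose promise vectors attain it. Let $u$ be the average of $N$ independent draws from $\mathcal A$ with mean $\phi$. By Hoeffding's inequality, the probability that $|\langle u-\phi,p^i\rangle|>\delta$ for some $i$ is at most $2^{K+1}e^{-(K+1)}<1$. Fix $u$ for which this does not happen.

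For any $p$, some mixture $\tilde p$ of the $p^i$ has $w(\tilde p)$ within $\delta$ of $w(p)$. Then each of $|\langle u,p-\tilde p\rangle|$, $|\langle u-\phi,\tilde p\rangle|$ and $|\langle\phi,p-\tilde p\rangle|$ is at most $\delta$ ■

**Proof of Theorem 2(i):** Put $T=2^L\ge H$, $\theta=\varepsilon/(5T)$ and $G=\lceil6(L+1)/\theta\rceil$.

*Step 1: The co-states.* A co-state $\mu$ consists of a clock $c\in\{0,\dots,T-1\}$ and registers $i=0,\dots,L$. Register $i$ holds a weight $v_i\ge0$ and a sample $u_i$. We require that:

- the weights are multiples of $1/G$ and sum to one;
- for $i<L$, $v_i=0$ unless the binary digit of $c$ in position $i$ is one;
- $u_L$ is $\sigma^c$ applied to a sample.

Define
$$b_i(c)=6\delta(L-i)+\theta(2T-c)\quad(i<L),\qquad b_L(c)=\theta(T-c),$$
and put
$$\phi_\mu=\sum_iv_iu_i,\qquad R_\mu=\sum_iv_ib_i(c).$$
Since $6\delta(L+1)=\varepsilon/2$ and $2T\theta=2\varepsilon/5$, we have $0\le b_i(c)\le\varepsilon$. The co-state $\mu_0$ has $c=0$, $v_L=1$ and $u_L=f^0$.

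There are at most $T\big((G+1)|\mathcal A|^N\big)^{L+1}$ co-states. Since $\log G=O(N)$, we have $\log_2|M|=O(LN\log|\mathcal A|)$, which is the bound in (10).

*Step 2: The update.* Fix $\mu$ and $\gamma$. Let $c'=c+1 \bmod T$. Let $i^*$ be the position of the lowest zero digit of $c$, with $i^*=L$ if $c=T-1$. Apply $\sigma$ to every sample.

If $i^*<L$, register $i^*$ has zero weight. If $i^*=L$, that register now holds $\sigma^T$ of a sample, which is the zero claim, and we discard its weight. In both cases register $i^*$ is free. Put
$$\hat v=|\gamma|+\sum_{i<i^*}v_i .$$
If $\hat v>0$, apply Lemma 2 to $\big(\gamma f+\sum_{i<i^*}v_i\sigma u_i\big)/\hat v$ and store the resulting sample in register $i^*$. Give that register weight $\hat v$, and give zero weight to all lower registers. Higher registers keep their weights.

The new weights $\tilde v_i$ and samples $\tilde u_i$ satisfy the last two requirements of Step 1 at clock $c'$. With $\tilde\phi=\sum_i\tilde v_i\tilde u_i$,

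$$|\langle\tilde\phi-\sigma\phi_\mu-\gamma f,\ p\rangle|\le3\delta\hat v\quad\text{for all }p\in\mathcal P.\tag{11}$$

*Step 3: The reserve.* Let $\tilde R=\sum_i\tilde v_ib_i(c')$. There are four kinds of weight.

- Weight that stays in a register $i>i^*$ has $b_i(c')=b_i(c)-\theta$.
- Weight that moves from $i<i^*$ has $b_{i^*}(c')+6\delta\le b_i(c)-\theta$. This includes the case $i^*=L$, where $b_L(0)=\theta T$ and $b_i(T-1)\ge6\delta+\theta(T+1)$.
- Discarded weight had $b_L(T-1)=\theta$.
- The new weight $|\gamma|$ has $b_{i^*}(c')+6\delta\le6\delta(L+1)+2T\theta=9\varepsilon/10$.

The old weights sum to one, so

$$6\delta\hat v+\tilde R\ \le\ R_\mu-\theta+\tfrac9{10}\varepsilon|\gamma|.\tag{12}$$

*Step 4: Normalization.* Let $\rho=\sum_i\tilde v_i\le1+|\gamma|$. If $\rho=0$, take any $\nu$. Otherwise round each $\tilde v_i/\rho$ up or down to a multiple of $1/G$ so that the sum remains one. Zero weights remain zero, so this defines a co-state $\nu$ with clock $c'$. In either case

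$$2\|\rho\phi_\nu-\tilde\phi\|+|\rho R_\nu-\tilde R|\ \le\ 3\rho(L+1)/G\ \le\ (1+|\gamma|)\,\theta/2.\tag{13}$$

Combining (11)–(13), and using $\theta/2\le\varepsilon/10$, we obtain for all $q$ and $q^*$
$$\rho\big(\langle\phi_\nu,q-q^*\rangle+R_\nu\big)+\theta/2\ \le\ \langle\sigma\phi_\mu+\gamma f,\ q-q^*\rangle+R_\mu+\varepsilon|\gamma| .$$
This is **AC** with $\eta=\theta/2$ and a non-random $(\rho,\nu)$. Theorem 1 gives $\mathrm{Mem}(\varepsilon)\le\log_2|M|$ ■

**Proof of Theorem 2(ii):** Let $X$ be a single point and $A=O$. At date 1 nature draws $\omega\in O^H$ uniformly. The shock is $(t,\omega)$ at dates $t=1,\dots,H$. From date $H+1$ on it is a constant that does not reveal $\omega$. The outcome is a fixed $o^\circ$ through date $H$, and equals the action afterwards.

At date $H-m$, for $m=0,\dots,H-1$, set
$$g^j=-\sum_{k\le m}f^j_k(o^\circ)-\langle\sigma^mf^j,\omega\rangle .$$
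At all other dates set $g^j=1$. Playing $\omega$ from date $H+1$ is feasible.

Take an $\varepsilon$-feasible contract, and let $p_\nu$ be its forecast from date $H+1$ on when $\mu_{H+1}=\nu$. Conditional on $\omega$, that forecast is a mixture $p^\omega$ of the $p_\nu$. Averaging the constraints of date $H-m$ over histories with a given $\omega$ yields
$$\langle\sigma^mf^j,\ p^\omega-\omega\rangle\ge-\varepsilon\quad\text{for all }j\text{ and }m .$$
By **A6**, $w(p^\omega)$ is within $\varepsilon$ of $w(\omega)$. Since $\Omega$ is the convex hull of the $w(\omega)$, every point of $\Omega$ is within $\varepsilon$ of the convex hull of the $w(p_\nu)$. Therefore $\log_2|M|\ge K(\varepsilon)$ ■

**Proof of the Corollary:** *(i)* Starting from 1, cut $\{1,\dots,H\}$ into consecutive blocks $[a,b]$ with $b=\min\{H,\lfloor(1+\delta/2)a\rfloor\}$. There are at most $1+4\delta^{-1}\ln H$ blocks. Given $p$, let $\bar p$ replace each $p_k$ by the average over its block. Then $w(\bar p)$ is a mixture of the promise vectors of paths that are constant on blocks. The number of such paths is $n$ raised to the number of blocks.

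It remains to compare $w(p)$ with $w(\bar p)$. By **A3** and **A4**, every element of $\mathcal A$ is a convex combination of claims $(d_kh)$ as in **A4** that vanish after $H$. For such a claim and a block $[a,b]$, the differences $p_k-\bar p_k$ sum to zero over the block. Hence
$$\Big|\sum_{k=a}^bd_k\,h\cdot(p_k-\bar p_k)\Big|=\Big|\sum_{k=a}^b(d_k-d_b)\,h\cdot(p_k-\bar p_k)\Big|\le2(b-a)(d_a-d_b)\le\delta\sum_{k=a}^{b-1}k(d_k-d_{k+1}).$$
Summing over blocks gives at most $\delta\sum_kd_k\le\delta$. This proves the bound on $K$, and (10) gives the bound on $\mathrm{Mem}$.

*(ii)* Let $\varepsilon<1$, and identify $\Omega$ with $[-1,1]^H$. Suppose the convex hull of $w^1,w^2,\dots$ comes within $\varepsilon$ of each sign vector $\omega$. Then for each $\omega$ some $w^i$ has $\omega\cdot w^i\ge(1-\varepsilon)H$. By Hoeffding's inequality, a given $w^i$ does this for a fraction at most $e^{-(1-\varepsilon)^2H/2}$ of the sign vectors. Thus $K(\varepsilon)\ge(1-\varepsilon)^2H/2$, and Theorem 2(*ii*) applies ■

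**Proof of Proposition 1:** *(i)* A feasible plan of the given problem is feasible for the claims $F$ with $g^j+\zeta$ in place of $g^j$. Take an $\varepsilon$-solution of the latter problem. Passing between the two problems changes the expected value of each claim by at most $\zeta$, so this is a $\tau$-solution of the given problem.

*(ii)* Take any feasible plan. Run its lotteries and those of the slack plan independently, and average states and actions with weight $\tau/\iota$ on the slack plan. By convexity and concavity, the result satisfies (2), has slack $\tau$ at every history, and loses at most $2\tau/\iota$ in the objective. Now apply (*i*) to the problem with $g^j-\tau$ in place of $g^j$ ■

### Appendix B. Proof of Theorem 3

**Proof of Theorem 3(i):** Regard $\mu\in M$ as an assignment of $N$ seats to the indices $0,\dots,l$. Then $|M|\le(l+1)^N$, and $\mu_0$ gives all seats to index 0.

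For a forecast $p$ let $p^\beta=(1-\beta)\sum_k\beta^{k-1}p_k$. With $\kappa=\varepsilon/(3\ln n)$, define for every $\mu$
$$R_\mu(p)=\kappa\,\mathrm{Ent}(p^\beta)+\varepsilon/3 .$$
This is continuous and concave, with values in $[0,\varepsilon]$. The distribution $(o,q)^\beta$ puts weight $1-\beta$ on $o$ and weight $\beta$ on $q^\beta$. Concavity of entropy therefore gives

$$R_\mu(o,q)\ge\beta\kappa\,\mathrm{Ent}(q^\beta)+\varepsilon/3.\tag{14}$$

Given $\gamma$, let $\rho=\beta+|\gamma|$ and $\alpha=|\gamma|/\rho$. Independently for each seat, with probability $\alpha$ reassign it to an index drawn from $\gamma/|\gamma|$. The resulting $\nu$ has mean $\bar\nu=(\beta\mu+\gamma)/\rho$. Since $\sigma\phi_\mu=\beta\phi_\mu$, we have $\rho\,\mathrm E\phi_\nu=\sigma\phi_\mu+\gamma f$.

Fix forecasts $(q_\nu)$. Given $\nu$, draw an outcome $y$ from $q_\nu^\beta$, and put
$$\Delta=\sum_j(\nu^j-\bar\nu^j)h^j(y).$$
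Then

$$\rho\,\mathrm E\langle\phi_\nu,q_\nu-q^*\rangle=\langle\sigma\phi_\mu+\gamma f,\ \bar q-q^*\rangle+\rho\,\mathrm E\Delta.\tag{15}$$

Let $\mathrm E'$ denote expectation when $\nu$ and $y$ are independent and have the same marginals as before. For fixed $y$, $N\Delta$ is then a sum of $N$ independent centered variables. Each is bounded by 2 and has variance at most $4\alpha$. We have $\kappa N\ge12/\varepsilon\ge2$, and $e^u\le1+u+u^2$ for $|u|\le1$. Hence
$$\ln\mathrm E'e^{\Delta/\kappa}\le4\alpha/(\kappa^2N).$$

The mutual information of $\nu$ and $y$ is $\mathrm{Ent}(\bar q^\beta)-\mathrm E\,\mathrm{Ent}(q_\nu^\beta)$. The Donsker–Varadhan inequality, with $4/(\kappa N)\le\varepsilon/3$, gives
$$\mathrm E\Delta+\kappa\,\mathrm E\,\mathrm{Ent}(q_\nu^\beta)\ \le\ \kappa\,\mathrm{Ent}(\bar q^\beta)+\alpha\varepsilon/3 .$$
Add $\varepsilon/3$ to both sides and multiply by $\rho=\beta+|\gamma|$. Using $\kappa\,\mathrm{Ent}\le\varepsilon/3$, $\rho\alpha=|\gamma|$ and (14), we obtain
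$$\rho\,\mathrm E\big[\Delta+R_\nu(q_\nu)\big]\ \le\ R_\mu(o,\bar q)-(1-\beta)\varepsilon/3+\varepsilon|\gamma| .$$
Together with (15), this is **AC** with $\eta=(1-\beta)\varepsilon/3$ ■

**Proof of Theorem 3(ii):** Let $b=\lfloor1/(48\varepsilon^2)\rfloor\ge1$. Let $r$ be a large integer and $d=\lceil\log_2r\rceil$. There are $d$ issues, $b$ groups per issue and $r$ agents per group, so $l+1=dbr$. Let $i(j)$ be the issue of agent $j$.

*The environment.* There is no endogenous state. At dates $t=1,\dots,db$ the shock consists of the date and an agent $j_t$, drawn uniformly and independently from the $t$-th group. Through date $db$ all payoffs are zero.

From date $db+1$ on, the shock is each period a fresh vector $(\xi^j)$ of four-wise independent uniform signs. Such a vector needs at most $16(l+1)^4$ values: evaluate a random polynomial of degree at most three at distinct points of a field with $2^{\lceil\log_2(l+1)\rceil}$ elements, and keep one bit. The action is $a\in\{-1,1\}^d$, the outcome is $(a,\xi)$, and $h^j=\xi^ja_{i(j)}$.

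Choose $\beta$ with $\beta^{db}\ge1/2$. Set $g^{j_t}=-2\varepsilon$ at date $t\le db$, and $g^j=1$ in all other cases. For large $r$, both $\log l$ and $\log n$ are of order $\log r$, with absolute constants.

*Feasibility.* Consider the $b$ announced agents of one issue, with any probability weights $\lambda_j$. The sum $Z=\sum_j\lambda_j\xi^j$ has $\mathrm EZ^2\ge1/b$ and $\mathrm EZ^4\le3(\mathrm EZ^2)^2$. By Hölder's inequality, $\mathrm E|Z|\ge(3b)^{-1/2}\ge4\varepsilon$.

The rule $a_i=\operatorname{sign}Z$ gives weighted payoff $\mathrm E|Z|$. By the minimax theorem, some randomized rule gives each of these agents at least $4\varepsilon$ per period. Using such a rule for every issue is feasible.

*The bound.* Take an $\varepsilon$-feasible contract and write $\mu=\mu_{db+1}$. Let $u^j_\nu$ be agent $j$'s expected discounted average payoff from date $db+1$ on, given $\mu=\nu$. The constraints imply $\mathrm Eu_\mu^{j_t}\ge\varepsilon$ for each $t\le db$.

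The signs are orthonormal. Bessel's inequality, applied to each issue and date, gives $\sum_j(u^j_\nu)^2\le d$. So the set $U_\nu=\{j:u^j_\nu\ge\varepsilon/2\}$ has at most $4d/\varepsilon^2$ elements, which is at most $\sqrt r$ for large $r$.

Let $Y_\nu$ be the number of announced agents in $U_\nu$. The announced agents are distinct, so the Cauchy–Schwarz inequality gives
$$\sum_tu_\mu^{j_t}\le db\,\varepsilon/2+\sqrt{d\,Y_\mu}.$$
Taking expectations, $\mathrm EY_\mu\ge db^2\varepsilon^2/4$.

For a fixed $\nu$, independence of the $j_t$ gives $\mathrm E\,r^{Y_\nu/2}\le\exp(\sqrt r\,|U_\nu|/r)\le e$. By Jensen's inequality,
$$r^{\mathrm EY_\mu/2}\le\mathrm E\sum_\nu r^{Y_\nu/2}\le e|M| .$$
Thus $\ln|M|\ge(db^2\varepsilon^2/8)\ln r-1$. Since $b\ge1/(96\varepsilon^2)$, the claim follows for large $r$ ■

### Appendix C. Proof of Theorem 4

**Proof of Theorem 4(i):** Use the co-state system of Appendix A, with $\bar K$ in place of $K(\delta)$ in the definition of $N$. Only the first $H$ entries of a forecast matter, and only these are stored.

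*Step 1: Iteration.* In round 0 every $(x,s)$ is *active*, and $p^0(x,\mu,s)$ is a path maximizing $\langle\phi_\mu,\cdot\rangle$.

In round $r\ge1$, call a pair $(a,\lambda)$ *admissible* at $(x,s)$ if three conditions hold: $a\in A(x,s)$; all its successors were active in round $r-1$; and (8) holds when $q(\lambda)$ is built from $p^{r-1}$. The state $(x,s)$ is active in round $r$ if it has an admissible pair.

For each active state and each $\mu$, find the admissible pair that maximizes $\langle\phi_\mu,(o,q(\lambda))\rangle$. This takes one linear program per action. Round $\lambda$ to a distribution $\hat\lambda$ whose entries are multiples of $1/\lceil2|M|/\eta\rceil$, with $\|\hat\lambda-\lambda\|_1\le\eta/2$. Store $(a,\hat\lambda)$ and $p^r(x,\mu,s)=(o,q(\hat\lambda))$.

Every viable state is active in every round, and its forecasts satisfy (7). This is clear in round 0. For the induction step, apply Lemma 1 to a plan within $\eta/2$ of $V_{\phi_\mu}(x,s)$. It gives an admissible pair satisfying (7) with $\eta/2$ to spare. The maximizer does at least as well, because $R_\mu$ is constant, and rounding costs at most $\eta/2$.

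Each stored probability involves at most $H$ transitions. Its length is therefore polynomial in $D$ and $\bar B$, uniformly in $r$.

*Step 2: Finding a repetition.* Every point of $\Omega$ is within $\delta$ of a mixture of at most $2^{\bar K}$ fixed points of $\Omega$. By Hoeffding's inequality, that mixture is within $\delta$ of an average of $J=\lceil2(1+\ln|\mathcal A|)/\delta^2\rceil$ of them. So $\Omega$ can be partitioned into at most $2^{\bar KJ}=2^{O(\bar B)}$ cells of diameter at most $4\delta\le\varepsilon$.

Put $Q=|X||S|2^{\bar KJ}$ and run $r^*=(Q+1)H$ rounds. If $(x_0,s_0)$ is not active in round $r^*$, report that **A2** fails. This report is correct by Step 1.

Otherwise consider the rounds $0,H,\dots,r^*$. Say that a triple $(x,s,\text{cell})$ *occurs* in round $r$ if $(x,s)$ is active and some $w(p^r(x,\mu,s))$ lies in the cell. There are at most $Q$ triples. So one of the $Q+1$ rounds $0,H,\dots,QH$, say $r_0$, is not the last occurrence of any triple.

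Consequently each $(x,\mu,s)$ active in round $r_0$ has a *twin* $(\tilde r,\tilde\mu)$. This means that $\tilde r\ge r_0+H$, that $(x,s)$ is active in round $\tilde r$, and that $w(p^{\tilde r}(x,\tilde\mu,s))$ is within $\varepsilon$ of $w(p^{r_0}(x,\mu,s))$. The algorithm finds such a round, and the twins, by direct comparison.

*Step 3: The contract.* The co-state is a pair $(r,\mu)$ with $r_0\le r\le r^*$, starting at $(r^*,\mu_0)$. If $r>r_0$, take the stored action and move to $(r-1,\nu)$ with $\nu\sim\hat\lambda$. If $r=r_0$, behave as the twin does.

From a co-state with $r>r_0$, the first $\min\{H,r-r_0\}$ outcomes have the distributions stored in $p^r$. In particular, the stored forecasts of the twins and of the initial co-state are correct for $H$ periods. If **A2** holds, (7) then shows that the objective is at least $V(x_0,s_0)-\varepsilon$.

Now consider a date at which the action stored in round $r>r_0$ is taken, and let $m=r-1-r_0$. The forecast $q(\hat\lambda)$ is correct for the next $m$ outcomes. If $m<H$, its remaining entries are an average of forecasts $p^{r_0}$, while the true ones are the same average of their twins' forecasts. The resulting error in the value of $f^j$ is an average of differences in the coordinate $\sigma^mf^j$ of $w$, so it is at most $\varepsilon$. Each constraint therefore holds within $\varepsilon+\eta/2+\varepsilon\le3\varepsilon$.

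All steps take time polynomial in $D$, $|M|$ and $Q$. Under **A4**, the Corollary supplies $\bar K$ ■

**Proof of Theorem 4(ii):** A *free game* has finite question sets $U,U'$, finite answer sets $Y,Y'$ and a payoff $W(u,u',y,y')\in[0,1]$. Its value is the maximum of $\mathrm E\,W(u,u',y(u),y'(u'))$ over functions $y$ and $y'$, where $u$ and $u'$ are independent and uniform.

Aaronson, Impagliazzo and Moshkovitz (2014, Theorem 6) prove the following for some constant $\kappa>0$. A 3SAT instance of size $m$ can be mapped, in time $2^{\tilde O(\sqrt m)}$, to a free game of size $2^{\tilde O(\sqrt m)}$. The game has value 1 if the instance is satisfiable, and value at most $1-\kappa$ otherwise. Here $\tilde O$ hides polylogarithmic factors.

Given such a game, let $b=1+\lceil8\kappa^{-2}\ln|Y'|\rceil$, $H=2b$ and $\varepsilon_0=\kappa/8$. At dates $t=1,\dots,b$ the shock consists of the date and an independent uniform question $u_t$, and the planner answers $y_t\in Y$. At date $b+1$ the shock is an independent uniform $u'$, and the planner answers $y'\in Y'$. The state records $(u',y')$, which is the outcome from then on. Earlier outcomes pay zero.

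There is one agent for each pair $(u,y)$. Her claim pays $W(u,u',y,y')/H$ in each of the next $H$ periods in which the outcome is $(u',y')$. At date $t\in\{1,\dots,b\}$, agent $(u_t,y_t)$ has $g=-(t+b)/H$. In all other cases $g=1$. This problem satisfies **A1**, **A3** and **A4**, and its size is polynomial in that of the game.

If the game has value 1, answering with optimal strategies is feasible. Conversely, take an $\varepsilon_0$-feasible plan. Since $(t+b)/H\ge1/2$,
$$\mathrm E\,W(u_t,u',y_t,y')\ge1-2\varepsilon_0\quad\text{for each }t\le b .$$
Write $Z_t=(u_t,y_t)$. By the chain rule, $\sum_{t\le b}I(Z_t;y'\mid u',Z_{<t})\le\ln|Y'|$. So for some $t$ the summand is at most $\kappa^2/8$.

For this $t$, replace $y'$ by a fresh draw from its conditional distribution given $(u',Z_{<t})$. By Pinsker's inequality, the expected payoff falls by at most $\kappa/4$. Now $u'$ is independent of $Z_{\le t}$, and $u_t$ is independent of $Z_{<t}$. Conditional on $Z_{<t}$, the two answers are thus generated by randomized strategies of the free game. Its value is therefore at least $1-\kappa/2$, and the instance is satisfiable.

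An algorithm running in time $\exp((\log D)^{2-c})$, with $0<c<1$, would thus decide 3SAT in time $2^{\tilde O(m^{1-c/2})}=2^{o(m)}$. Larger values of $c$ follow a fortiori ■
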